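# Learning convex bodies when the negative examples are uniform

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kern proved that the convex bodies in a bounded region $R\subseteq\mathbb R^d$ are PAC-learnable from uniform positive and arbitrary negative examples. We determine what happens when the two roles are exchanged. Let $d\ge2$ be fixed and let $R$ be the closure of a nonempty bounded open set. If hypotheses may extend beyond $R$, then a number of examples independent of the target suffices if and only if $R$ is *not* convex. For every convex $R$, and for targets that miss at least a fraction $v\le 1/2$ of its volume, the sample complexity at small error $\varepsilon$ and confidence $3/4$ is $\Theta(\varepsilon^{-(d+1)/2}N_R(v))$, with constants depending only on $d$. Here $N_R(v)$ is determined by the wet part of $R$. As $v\to0$, it has order $\log^{d-1}(1/v)$ for a polytope and $v^{-(d-1)/2}$ for a ball.

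*Keywords:* Learning by example, sample complexity, convex bodies, wet part, mixed volumes

## 1. Introduction

Fix $d\ge2$ and a *region* $R\subseteq\mathbb R^d$, that is, the closure of a nonempty bounded open set. The learner knows $R$ and has to approximate a hidden convex body $K\subsetneq R$. At each step it may ask for a positive example, drawn from a distribution $D^+$ on $K$, or for a negative example, drawn from a distribution $D^-$ on $R\setminus K$. Its hypothesis, a Borel set $H$, is *$\varepsilon$-good* if

$$\varepsilon^+:=D^+(K\setminus H)\le\varepsilon\qquad\text{and}\qquad\varepsilon^-:=D^-(H\setminus K)\le\varepsilon .$$

The hypothesis should be $\varepsilon$-good with probability at least $1-\delta$. Learners may be randomized, and we count only the examples they use.

With both distributions arbitrary the task is impossible, since convex bodies have infinite VC-dimension. Kern [13] showed that a restriction on one side is enough. If $D^+$ is uniform on $K$, then the convex hull of polynomially many positive examples is $\varepsilon$-good, whatever $R$, $K$ and $D^-$ are. In fact $O(\varepsilon^{-(d+1)/2})$ examples suffice for fixed $\delta$, cf. [4,7].

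Does it matter which side is restricted? Throughout this paper,

$$D^-\text{ is uniform on }R\setminus K\quad\text{and}\quad D^+\text{ is arbitrary.}$$

We show in Section 2 that the answer now depends on the region. If $R$ is not convex, then $O(\varepsilon^{-(d+1)/2})$ examples still suffice for fixed $R$ and $\delta$, with a convex hypothesis that may extend beyond $R$. If $R$ is convex, then no bounded number of examples suffices, for any $\varepsilon<1/2$ and $\delta<1$.

The difficult targets are those for which

$$v(K):=\operatorname{vol}(R\setminus K)/\operatorname{vol}(R)$$

is small, and our main result says exactly how difficult they are. Let $n_R(v,\varepsilon,\delta)$ be the least number of examples with which one can learn all targets with $v(K)\ge v$. For convex $R$ and $x\in R$, let $q(x)$ be the least fraction of the volume of $R$ in a closed halfspace containing $x$. The set $\{q\le w\}$ is called the *wet part*. Let $W(w)$ be its volume divided by $\operatorname{vol}(R)$, and put

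$$w_R(v):=\inf\{w>0: W(w)\ge v\},\qquad N_R(v):=v/w_R(v).$$

We prove that for every convex $R$, all $v\le1/2$, $\delta\le1/2$ and $\varepsilon\le\varepsilon_0(d)$,

$$c(d)\,\varepsilon^{-(d+1)/2}N_R(v)\ \le\ n_R(v,\varepsilon,\delta)\ \le\ C(d)\,\varepsilon^{-(d+1)/2}N_R(v)\log(1/\delta).$$

The lower bound holds for all learners. The upper bound is attained by a variant of the convex hull algorithm. If $P$ is the convex hull of the positive examples, it outputs the convex body

$$H=\{p\in R:\ p+tS\subseteq(1-t)P+2tR\},\qquad t=\varepsilon/(3d),$$

where $S\subseteq R$ is a convex body depending only on $R$ and $v$.

The closest earlier results are those of Kern [13] and of Baum [5], who draws all examples uniformly from a cube. The lower bound of Goyal and Rademacher [11] and the estimation results surveyed in [7] measure volume errors absolutely or relative to $\operatorname{vol}(K)$, so that a small complement causes no difficulty. Approximation relative to the measure of the complement is considered, in Gaussian space, by De, Nadimpalli and Servedio [8]. We know of no earlier treatment of the present model. The bound obtainable from standard tools, namely Dudley's approximation theorem [9] and a VC-dimension argument, is $\varepsilon^{-(d+1)/2}v^{-(d-1)/2}$ up to logarithms. Our result shows that this order is correct for the ball, while for Baum's cube the power of $1/v$ drops to $\log^{d-1}(1/v)$.

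## 2. The main result

Until Theorem 2.12, $R$ is a convex body, scaled to have volume 1. The constants implied by $\lesssim$, $\gtrsim$, $\asymp$ and by the phrase "sufficiently small" depend only on $d$, as do constants named $c$ or $C$. We write $h_L$ for the support function of $L$ and $N(v)$ for $N_R(v)$. Standard facts on convex bodies and mixed volumes can be found in [15].

We begin with the local geometry of $R$. For $x\in\operatorname{int}R$ let

$$Q_x:=\{y: y\cdot(p-x)\le1\text{ for all }p\in R\},\qquad \varphi(x):=\operatorname{vol}(Q_x),\qquad \|z\|_x:=\max_{y\in Q_x}|y\cdot z|.$$

Thus $\|z\|_x\le1$ if and only if $x\pm z\in R$. The balls $M(x,r):=\{x+z:\|z\|_x\le r\}$ are the *Macbeath regions* of $R$. Let $b_x$ be the centroid of $Q_x$, and put $\ell_x(z):=(d+1)\,b_x\cdot z$. The facts in the first lemma are essentially known. The function $\varphi$ and its relation to $q$ were studied by Meyer and Werner [14].

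**Lemma 2.1.** *Let $x\in\operatorname{int}R$ and $\|z\|_x\le1/2$. Then:*

(a) $(1-\|z\|_x)\,\|\cdot\|_{x+z}\le\|\cdot\|_x\le(1+\|z\|_x)\,\|\cdot\|_{x+z}$.

(b) $\operatorname{vol}M(x,r)\asymp r^d/\varphi(x)$ *for all $r>0$.*

(c) *$\varphi(x+z)\le2^{d+1}\varphi(x)$, and there are constants $c_1,C_1>0$ such that*

$$c_1\|z\|_x^2\le\frac{\varphi(x+z)}{\varphi(x)}-1-\ell_x(z)\le C_1\|z\|_x^2 .$$

(d) *$\operatorname{vol}\{p\in R:\ell_x(p-x)\ge0\}\lesssim1/\varphi(x)$, and $q(x)\asymp1/\varphi(x)$.*

**Proof.** The map $y\mapsto y/(1-y\cdot z)$ takes $Q_x$ onto $Q_{x+z}$. This gives (a).

The unit ball of $\|\cdot\|_x$ is the polar of $\operatorname{conv}(Q_x\cup-Q_x)$. The latter body lies between $Q_x$ and $Q_x-Q_x$, so its volume is $\asymp\varphi(x)$. By John's theorem, the volumes of a symmetric body and its polar have product $\asymp1$. This gives (b).

The above map has Jacobian $(1-y\cdot z)^{-(d+1)}$. Hence, for $Y$ uniform on $Q_x$,

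$$\varphi(x+z)/\varphi(x)=\mathbb E\,(1-Y\cdot z)^{-(d+1)} .$$

For $|s|\le1/2$ we have $(1-s)^{-(d+1)}-1-(d+1)s\asymp s^2$. Choose $y_0\in Q_x$ with $|y_0\cdot z|=\|z\|_x$. Then $|y\cdot z|\ge\|z\|_x/2$ on $\frac34y_0+\frac14Q_x\subseteq Q_x$, so $\mathbb E(Y\cdot z)^2\asymp\|z\|_x^2$. This gives (c).

If $p\in R$ and $\ell_x(p-x)\ge0$, then $(y-b_x)\cdot(p-x)\le1$ for all $y\in Q_x$. So $p-x$ lies in the polar of $Q_x-b_x$, which has volume $\lesssim1/\varphi(x)$ by the Blaschke–Santaló inequality. This proves both upper bounds in (d). Finally, every halfspace containing $x$ contains at least half of $M(x,1)$, and (b) applies. $\square$

By (d), $\varphi$ tends to infinity at $\partial R$. The formula

$$\varphi(x)=\frac1d\int_{|\theta|=1}(h_R(\theta)-\theta\cdot x)^{-d}\,d\theta$$

shows that $\varphi$ is strictly convex. It also shows that $\varphi^{-1/d}$, extended by zero to $\partial R$, is concave, since a power mean of negative order is concave. For $0<v\le1/2$ there is therefore a unique number $\lambda(v)$, continuous and decreasing in $v$, such that the convex body

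$$S_v:=\{\varphi\le\lambda(v)\}$$

has volume $1-v$. Lemma 2.1(d) gives $w_R(v)\asymp1/\lambda(v)$, that is,

$$N(v)\asymp v\lambda(v).\tag{1}$$

From now on $0<v\le1/2$, and we abbreviate

$$\lambda:=\lambda(v),\qquad S:=S_v,\qquad S^*:=\{\varphi\le2^d\lambda\}.$$

**Lemma 2.2.** *If $\varphi(x)\ge\lambda$, there is a vector $e$ with $\|e\|_x=1$ and $\ell_x(e)\ge c_1/2$.*

**Proof.** The convex set $\{\varphi\le\varphi(x)\}$ contains $x$ and has volume at least $1/2$, whereas $\operatorname{vol}M(x,1/2)\le2^{-d}$. So it contains a point $x+z$ with $\|z\|_x=1/2$. Lemma 2.1(c) gives $\ell_x(z)\le-c_1/4$. Take $e=-2z$. $\square$

For $r\le1/2$, call $X\subseteq\operatorname{int}R$ *$r$-separated* if the sets $M(x,r)$, $x\in X$, are pairwise disjoint. If $M(x,r)$ meets $M(x',r)$, then $x'\in M(x,4r)$ by Lemma 2.1(a). Consequently, if $X$ is a maximal $r$-separated subset of a compact set in $\operatorname{int}R$, then the regions $M(x,4r)$ cover that set.

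**Lemma 2.3.** *For sufficiently small $r$, every maximal $r$-separated subset $X$ of $\partial S$ satisfies $|X|\gtrsim r^{-(d-1)}N(v)$.*

**Proof.** Let $T:=((1-r)S+rR)\setminus S$. By the Brunn–Minkowski inequality,

$$\operatorname{vol}(T)\ge(1-v)^{1-r}-(1-v)\ge rv/2.$$

Let $p\in T$. Concavity of $\varphi^{-1/d}$ gives $\lambda<\varphi(p)\le(1-r)^{-d}\lambda$. Take $e$ from Lemma 2.2 at $p$, and put $s=4dr/c_1$. For sufficiently small $r$, Lemma 2.1(c) gives

$$\varphi(p-se)\le(1-c_1s/4)\varphi(p)=(1-dr)\varphi(p)\le\lambda .$$

So $M(p,s)$ contains a point of $\partial S$, and this point lies in $M(x,4r)$ for some $x\in X$. By Lemma 2.1(a), $p\in M(x,Cr)$. These regions therefore cover $T$, whence $rv\lesssim|X|\,r^d/\lambda$. Now use (1). $\square$

The converse estimate holds for every convex surface in $S^*$. We derive it from the monotonicity of Holmes–Thompson area, which comes from Crofton formulas [1] and has been used for related covering problems by Vernicos [16] and by Arya and Mount [3]. Formula (2) below is a form of the Cauchy formula of Arya and Mount [2]. We include its short derivation.

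Call affine coordinates *adapted to $u$* if their origin is $u$ and the Euclidean norm satisfies $\|z\|_u\le|z|\le\sqrt d\,\|z\|_u$. They exist by John's theorem. Lemma 2.1(a)–(c) holds in any affine coordinates.

**Lemma 2.4.** *Let $P\subseteq S^*$ be compact and convex, and let $r\le1/2$. Every $r$-separated set $X\subseteq\partial P$ satisfies $|X|\lesssim r^{-(d-1)}N(v)$. In particular, $N(v)\gtrsim1$.*

**Proof.** For a convex body $L\subseteq\operatorname{int}R$ with unit normal $\nu$, and a Borel set $\Sigma\subseteq\partial L$, define

$$\operatorname{area}(\Sigma):=\int_\Sigma\operatorname{vol}_{d-1}(Q_x|\nu(x)^\perp)\,dx .$$

Here $dx$ is surface measure and the bar denotes orthogonal projection. The projection consists of the restrictions of the functionals in $Q_x$ to the tangent hyperplane. An affine change of coordinates thus multiplies the integrand and $dx$ by reciprocal factors, and leaves the area unchanged.

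In coordinates adapted to $u$, the bodies $Q_x$ with $x\in M(u,1/2)$ have diameter $\lesssim1$ and volume $\asymp1$, by Lemma 2.1(a) and (b). So all their hyperplane projections have volume $\asymp1$. Within $M(u,1/2)$, area is therefore comparable to surface measure in these coordinates.

Next we check that $\operatorname{area}(\partial L)$ increases with $L$. Let $p_\theta:=\nabla h_R(\theta)\in\partial R$, which exists for almost every unit vector $\theta$. The gauge of $Q_x$ is $g(y)=h_R(y)-y\cdot x$. Evaluating $\int_{\mathbb R^d}|\partial_\nu e^{-g}|$ once along lines parallel to $\nu$ and once in polar coordinates, we get

$$2\operatorname{vol}_{d-1}(Q_x|\nu^\perp)=\int_{|\theta|=1}\frac{|\nu\cdot(p_\theta-x)|}{(\theta\cdot(p_\theta-x))^d}\,d\theta .$$

Integrate over $x\in\partial L$ and substitute $\xi=(p_\theta-x)/|p_\theta-x|$. This map has Jacobian $|\nu\cdot(p_\theta-x)|/|p_\theta-x|^d$ and is almost everywhere two-to-one. Hence

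$$\operatorname{area}(\partial L)=\int_{|\theta|=1}\int_{\Xi(\theta,L)}(\theta\cdot\xi)^{-d}\,d\xi\,d\theta,\tag{2}$$

where $\Xi(\theta,L)$ is the set of unit vectors $\xi$ for which the ray $p_\theta-\mathbb R_+\xi$ meets $L$. The right side is monotone in $L$.

Now put $\kappa=r/5$ and take

$$L:=\bigcup_{u\in P}M(u,\kappa)=\{u+\kappa z: u\in P,\ u\pm z\in R\}.$$

The second description shows that $L$ is a convex body. By Lemma 2.1(c) it lies in $S':=\{\varphi\le2^{2d+1}\lambda\}$.

Let $x\in X$. Choose a linear functional $f$ with $f(u-x)\le0$ for $u\in P$, normalized so that its maximum on the unit ball of $\|\cdot\|_x$ is 1. Let $e$ attain this maximum. If $p\in L\cap M(x,1/2)$, say $p\in M(u,\kappa)$ with $u\in P$, then

$$f(p-x)\le\|p-u\|_x\le\frac32\cdot\frac{\kappa}{1-\kappa}\le2\kappa .$$

It follows that for every $p\in M(x,\kappa)\subseteq L$, the point $p+4\kappa e\in M(x,r)$ lies outside $L$. So the projection of $\partial L\cap M(x,r)$ along $e$ contains that of $M(x,\kappa)$. Using coordinates adapted to $x$, we obtain $\operatorname{area}(\partial L\cap M(x,r))\gtrsim r^{d-1}$. Summing over $X$,

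$$|X|\,r^{d-1}\lesssim\operatorname{area}(\partial L)\le\operatorname{area}(\partial S').$$

Finally, let $Y$ be a maximal $\frac18$-separated subset of $\partial S'$. At least half of each $M(u,1/8)$, $u\in Y$, lies in $R\setminus S'$, a set of volume at most $v$. Thus $|Y|\lesssim v\lambda$. The regions $M(u,1/2)$ cover $\partial S'$. Each contains area $\lesssim1$ of it, because a convex surface has bounded surface measure inside a ball of bounded radius. So $\operatorname{area}(\partial S')\lesssim v\lambda\asymp N(v)$. $\square$

We can now analyze the algorithm. Let $0<t<1$.

**Definition.** For a nonempty compact set $X\subseteq R$, the *padded hull* of $X$ is

$$H(X):=\{p\in R:\ p+tS\subseteq(1-t)\operatorname{conv}X+2tR\}.$$

This set is compact and convex, and it increases with $X$. It contains $(1-t)X+tR$. In particular, it is a convex body with $X\subseteq H(X)\subseteq R$.

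**Lemma 2.5.** *If $X\subseteq K$ for a convex body $K\subseteq R$, then*

$$\operatorname{vol}(H(X)\setminus K)\le dt\,(2v(K)+v).$$

**Proof.** Put $H:=H(K)$, so that $H(X)\cup K\subseteq H\subseteq R$. For $0\le i\le d-1$, let $V_i(L)$ be the mixed volume of one copy of $L$, $i$ copies of $H$ and $d-1-i$ copies of $K$. Then

$$\operatorname{vol}(H)-\operatorname{vol}(K)=\sum_{i=0}^{d-1}\big(V_i(H)-V_i(K)\big).$$

Each $V_i$ is monotone and Minkowski linear. Since $H+tS\subseteq(1-t)K+2tR$, it follows that

$$V_i(H)-V_i(K)\le t\big(2V_i(R)-V_i(K)-V_i(S)\big).$$

Mixed volumes are nonnegative and monotone in all arguments. So $V_i(R)\le1$, $V_i(K)\ge1-v(K)$, and $V_i(S)\ge\operatorname{vol}(K\cap S)\ge1-v(K)-v$. Summing over $i$ proves the lemma. $\square$

The ordinary convex hull fails for arbitrary $D^+$ because any number of examples can be in convex position. Padding removes this obstacle.

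**Lemma 2.6.** *Let $X\subseteq R$ be finite, with $|X|\ge2$, and suppose that $x\notin H(X\setminus\{x\})$ for all $x\in X$. Then $|X|\lesssim t^{-(d-1)/2}N(v)$.*

**Proof.** Fix $x\in X$. By separation, there are a unit vector $\theta$ and a point $s\in S$ such that

$$\theta\cdot(x+ts)>(1-t)\,\theta\cdot x'+2t\,h_R(\theta)\qquad\text{for all }x'\in X\setminus\{x\}.$$

The affine function $f(p):=h_R(\theta)-\theta\cdot p$ is nonnegative on $R$, and the inequality reads $(1-t)f(x')>f(x)+tf(s)$. Consequently,

$$f(x')-f(x)>t\big(f(x)+f(s)\big).\tag{3}$$

We assign to $x$ an *anchor* $a=(1-\tau)x+\tau s$ with $0\le\tau\le1/2$. If $x\in S^*$, take $a=x$. Otherwise choose $a\in\partial S^*$. This is possible because $(x+s)/2\in S^*$, by concavity of $\varphi^{-1/d}$.

In both cases $2a-x\in R$ and $0<f(a)\le f(x)+f(s)$. Putting $y_x:=\theta/f(a)$ and using (3), we obtain

$$\|x-a\|_a\le1,\qquad y_x\in Q_a,\qquad y_x\cdot(x-x')>t\quad\text{for all }x'\in X\setminus\{x\}.\tag{4}$$

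By (4), the points of $X$ are in convex position. So every anchor lies on $\partial S^*$ or on the boundary of $\operatorname{conv}(X\cap S^*)$. By Lemma 2.4 with $r=1/8$, these two sets can be covered by $\lesssim N(v)$ regions $M(u,1/2)$. Fix one of them, and let $X_u$ be the set of points whose anchor lies in it. It remains to show that $|X_u|\lesssim t^{-(d-1)/2}$.

For this we use the device of Dudley [9] and of Bronshtein and Ivanov [6]. Pass to coordinates adapted to $u$. By (4) and Lemma 2.1(a), we have $|x|\le2\sqrt d$ and $|y_x|\le2$ for $x\in X_u$. The unit vectors $\nu_x:=y_x/|y_x|$ therefore satisfy $\nu_x\cdot(x-x')>t/2$ for $x'\ne x$. The points $x+\nu_x$ lie on the boundary of $\operatorname{conv}X_u+B$, where $B$ is the Euclidean unit ball. For distinct $x,x'\in X_u$,

$$|(x+\nu_x)-(x'+\nu_{x'})|^2\ge2(\nu_x-\nu_{x'})\cdot(x-x')>2t .$$

A convex surface of diameter $\lesssim1$ contains $\lesssim t^{-(d-1)/2}$ points with mutual distances at least $\sqrt t$. $\square$

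**Proposition 2.7.** *Let $0<\varepsilon<1$, $0<\delta\le1/2$ and $t=\varepsilon/(3d)$. For every target with $v(K)\ge v$ and every $D^+$, the padded hull of $\lceil C\varepsilon^{-(d+1)/2}N(v)\log(1/\delta)\rceil$ positive examples is $\varepsilon$-good with probability at least $1-\delta$.*

**Proof.** Lemma 2.5 gives $\varepsilon^-\le3dt=\varepsilon$ for every sample.

To bound $\varepsilon^+$ we use the leave-one-out argument, cf. [12]. Among $n+1$ positive examples, consider those that lie outside the padded hull of the other $n$. They are distinct points. If there are at least two of them, they satisfy the hypothesis of Lemma 2.6, by monotonicity of $H$. So their number is at most some $k\lesssim\varepsilon^{-(d-1)/2}N(v)$.

By symmetry, the padded hull of $n$ examples has $\mathbb E\,\varepsilon^+\le k/(n+1)$. For $n=\lceil2k/\varepsilon\rceil$, it has $\varepsilon^+\le\varepsilon$ with probability at least $1/2$. Now take $\lceil\log_2(1/\delta)\rceil$ independent blocks of this size. The padded hull of their union contains the padded hull of each block. $\square$

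We turn to lower bounds. The next lemma is a version of the argument of Ehrenfeucht, Haussler, Kearns and Valiant [10].

**Lemma 2.8.** *Let $A_{i,j}$ ($1\le i\le m$, $j\in\{0,1\}$) be disjoint bounded Borel sets of positive volume, with uniform distributions $U_{i,j}$. Let $\mu^+,\mu^-$ be distributions vanishing on these sets, and let $0<\beta\le1$. For $\sigma$ uniform in $\{0,1\}^m$, put*

$$D^+_\sigma=(1-\beta)\mu^++\frac\beta m\sum_iU_{i,1-\sigma_i},\qquad D^-_\sigma=(1-\beta)\mu^-+\frac\beta m\sum_iU_{i,\sigma_i}.$$

*Suppose that a learner draws at most $n$ examples from these distributions and outputs $H$. Then $E:=D_\sigma^+(\mathbb R^d\setminus H)+D_\sigma^-(H)$ satisfies, for all $\gamma>0$,*

$$\Pr[E\le(1-\gamma)\beta]\le\frac1\gamma\Big(\frac{\beta n}m+\frac1{\sqrt m}\Big).$$

**Proof.** Call $i$ *seen* if an example falls in $A_{i,0}\cup A_{i,1}$. The number $T$ of seen indices has expectation at most $\beta n$.

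Condition on the examples and on the learner's random choices. This fixes $H$. The bits $\sigma_i$ with $i$ unseen remain independent and uniform, since the likelihood does not depend on them. For these $i$, the variables $\xi_i:=U_{i,\sigma_i}(H)-U_{i,1-\sigma_i}(H)$ are thus independent, symmetric and bounded by 1 in absolute value. So their sum $Z$ has $\mathbb E|Z|\le\sqrt m$.

Each unseen index contributes $(\beta/m)(1+\xi_i)$ to $E$. Hence $1-E/\beta\le(T+|Z|)/m$, and Markov's inequality finishes the proof. $\square$

**Proposition 2.9.** *For sufficiently small $\varepsilon$, we have $n_R(v,\varepsilon,1/2)\gtrsim\varepsilon^{-(d+1)/2}N(v)$.*

**Proof.** Let $r$ be sufficiently small, and let $X$ be a maximal $r$-separated subset of $\partial S$. For $x\in X$ consider the cap

$$A_x:=\{p\in S:\ \ell_x(p-x)>-c_1r^2\}.$$

It is convex and contains $x$. By Lemma 2.1(c), it contains no point with $\|p-x\|_x=r$. So $A_x\subseteq M(x,r)$, and the caps are disjoint.

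To estimate their volume, fix a constant $0<\alpha\le1/2$ with $16C_1\alpha^2\le c_1$, and let

$$F:=\{z:\ \|z\|_x\le\alpha r,\ |\ell_x(z)|\le c_1r^2/4\}.$$

We have $|\ell_x|\le(d+1)\alpha r$ on the symmetric convex body $\{\|z\|_x\le\alpha r\}$. So $F$ is a central slab of relative width $\gtrsim r$ in this body, and Brunn's theorem gives $\operatorname{vol}(F)\gtrsim r^{d+1}/\lambda$.

Take $e$ from Lemma 2.2, and choose $s$ with $\ell_x(se)=c_1r^2/2$. Then $s\le r^2\le\alpha r$. Every $z\in F-se$ satisfies

$$\|z\|_x\le2\alpha r,\qquad-\tfrac34c_1r^2\le\ell_x(z)\le-\tfrac14c_1r^2 .$$

By Lemma 2.1(c), $x+z\in A_x$. Therefore $\operatorname{vol}(A_x)\gtrsim r^{d+1}/\lambda$.

Put $m=\lfloor|X|/2\rfloor$. By Lemma 2.3, (1) and $N(v)\gtrsim1$, for sufficiently small $r$ we have

$$m\ge64,\qquad m\gtrsim r^{-(d-1)}N(v),\qquad m\cdot\min_x\operatorname{vol}(A_x)\ge c_2r^2v,$$

with a constant $c_2>0$. Assume $\varepsilon\le1/8$, and choose $r$ so that $c_2r^2=8\varepsilon$. Put $\beta=4\varepsilon$.

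Select $2m$ of the caps. By moving their bounding hyperplanes, shrink them to a common volume $a$ with $ma=\beta v/(1-\beta)$. This is possible because $\beta v/(1-\beta)\le8\varepsilon v$. Label the resulting caps $A_{i,j}$, and define

$$K_\sigma:=S\setminus\bigcup_iA_{i,\sigma_i}.$$

This is a convex body with $v(K_\sigma)=v+ma\ge v$, and it contains every $A_{i,1-\sigma_i}$.

Apply Lemma 2.8 with $\mu^-$ uniform on $R\setminus S$, and with $\mu^+$ concentrated at a point of $S$ outside all the caps. Such a point exists because $S$ is connected and the caps are disjoint and relatively open. Then $D_\sigma^+$ is a distribution on $K_\sigma$, and $D_\sigma^-$ is exactly the uniform distribution on $R\setminus K_\sigma$.

An $\varepsilon$-good hypothesis has $E\le\beta/2$. A learner that succeeds with probability at least $1/2$ must therefore satisfy $1/2\le2(4\varepsilon n/m+1/8)$. Thus $n\ge m/(32\varepsilon)\gtrsim\varepsilon^{-(d+1)/2}N(v)$. $\square$

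To evaluate $N_R(v)$ we use the classical estimates for the wet part.

**Theorem 2.10** (see Bárány and Larman [4]). *For every convex body $R$ and all sufficiently small $w$,*

$$w\log^{d-1}(1/w)\lesssim W(w)\lesssim w^{2/(d+1)} .$$

*As $w\to0$, the lower order is attained by every polytope, with a constant depending on the polytope, and the upper order is attained by the ball.* $\square$

Inverting these estimates and combining Propositions 2.7 and 2.9, we obtain our main result.

**Theorem 2.11.** *For each $d\ge2$ there are $c,C,\varepsilon_0>0$ such that, for every convex body $R\subseteq\mathbb R^d$ and all $0<v\le1/2$, $0<\varepsilon\le\varepsilon_0$ and $0<\delta\le1/2$,*

$$c\,\varepsilon^{-(d+1)/2}N_R(v)\le n_R(v,\varepsilon,\delta)\le C\,\varepsilon^{-(d+1)/2}N_R(v)\log(1/\delta).$$

*The upper bound is achieved with positive examples only and with a convex hypothesis contained in $R$. For sufficiently small $v$,*

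$$\log^{d-1}(1/v)\lesssim N_R(v)\lesssim v^{-(d-1)/2}.$$

*As $v\to0$, every fixed polytope attains the lower order and the ball attains the upper order.* $\square$

We can now say for which regions Kern's theorem survives the exchange of roles.

**Theorem 2.12.** *Let $R\subseteq\mathbb R^d$ be a region, $d\ge2$. Let $D^-$ be uniform and $D^+$ arbitrary.*

(a) *If $R$ is not convex, then for $0<\varepsilon<1$ and $0<\delta\le1/2$ all convex bodies in $R$ can be learned from $C(R)\,\varepsilon^{-(d+1)/2}\log(1/\delta)$ positive examples. The hypothesis is a convex body, which need not lie in $R$.*

(b) *If $R$ is convex, then for no $\varepsilon<1/2$ and $\delta<1$ can all convex bodies $K\subsetneq R$ be learned from a bounded number of examples.*

**Proof.** (a) We claim that $v_0:=\inf_Kv(K)$ is positive. Otherwise Blaschke's selection theorem gives a convex body $K\subseteq R$ with the same volume as $R$. The open set $\operatorname{int}R\setminus K$ is then empty, so $R=K$, a contradiction.

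Take a ball $R'\supseteq R$ of at least twice the volume of $R$. Apply Proposition 2.7 in $R'$, with $v=1/2$ and error $\varepsilon'=\varepsilon v_0\operatorname{vol}(R)/\operatorname{vol}(R')$. With probability at least $1-\delta$ we get $\varepsilon^+\le\varepsilon'\le\varepsilon$ and

$$\operatorname{vol}(H\setminus K)\le\varepsilon'\operatorname{vol}(R')\le\varepsilon\operatorname{vol}(R\setminus K).$$

(b) Scale $R$ to volume 1. Fix $m\ge2$ and put $\eta=1/(2m^2)$. We first find $2m$ caps of $R$, all of the same volume $w$, whose pairwise intersections have volume less than $\eta w$.

Fix a sufficiently small constant $r$, and let $X$ be a maximal $r$-separated subset of $\partial S_v$. By Lemma 2.3 and Theorem 2.11, $|X|\to\infty$ as $v\to0$. For $x\in X$, the cap $\{p\in R:\ell_x(p-x)>0\}$ contains half of $M(x,r)$. By Lemma 2.1(d), its volume is at most $w:=C/\lambda(v)$, which is less than 1 for small $v$. Move its hyperplane to enlarge it to a cap $G_x$ of volume exactly $w$. The caps $G_x$ contain pairwise disjoint sets of volume $\gtrsim w$.

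Suppose that $I:=G_x\cap G_{x'}$ has volume at least $\eta w$. Choose coordinates with $B\subseteq\bar I\subseteq dB$. In these coordinates $\operatorname{vol}(G_{x'})\lesssim1/\eta$. Since $\operatorname{conv}(B\cup\{p\})$ has volume $\gtrsim|p|$, we get $G_{x'}\subseteq(C/\eta)B$. Hence

$$G_{x'}\subseteq\bar G_x+(C/\eta)(\bar G_x-\bar G_x).$$

In the original coordinates the right side has volume $\lesssim\eta^{-d}w$. So for each $x$ there are $\lesssim\eta^{-d}$ such points $x'$. If $v$ is small enough in terms of $m$ and $d$, a greedy choice yields the required $2m$ caps. Label them $G_{i,j}$.

Let $A_{i,j}$ be the part of $G_{i,j}$ outside the other chosen caps. Its volume is at least $(1-1/m)w$. The convex body $K_\sigma:=R\setminus\bigcup_iG_{i,\sigma_i}$ contains every $A_{i,1-\sigma_i}$. Define $D_\sigma^\pm$ as in Lemma 2.8, with $\beta=1$. The uniform distribution on $R\setminus K_\sigma$ has density at least $1/(mw)$ there, so it dominates $(1-1/m)D_\sigma^-$. Its total variation distance from $D_\sigma^-$ is therefore at most $1/m$.

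Suppose that a learner succeeds for all targets with $n$ examples, and run it on $D_\sigma^\pm$. With probability at least $1-\delta-n/m$, it achieves $E\le2\varepsilon+1/m$. Put $\gamma=1/2-\varepsilon$. For $m\ge1/\gamma$ we have $2\varepsilon+1/m\le1-\gamma$, and Lemma 2.8 gives

$$1-\delta-\frac nm\le\frac1\gamma\Big(\frac nm+\frac1{\sqrt m}\Big).$$

This is false for large $m$. $\square$

## 3. Remarks

The algorithm of Proposition 2.7 needs a lower bound for $v(K)$. A few negative examples make this knowledge unnecessary.

**Corollary 3.1.** *Let $R$ be convex, $0<\varepsilon<1$ and $0<\delta\le1/2$. There is a single learner with the following property for all targets $K\subsetneq R$ and all $D^+$. With probability at least $1-\delta$, it stops with an $\varepsilon$-good convex hypothesis in $R$ after $\lesssim\varepsilon^{-(d+1)/2}N_R(v)\log(1/\delta)$ examples, where $v=\min\{v(K),1/2\}$.*

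**Proof.** For $k=1,2,\dots$, let $v_k$ be the least $u\in(0,1/2]$ with $u\lambda(u)\le2^k$, and skip stage $k$ if there is no such $u$. The minimum is attained because $u\lambda(u)$ is continuous and tends to infinity as $u\to0$.

In stage $k$, run the algorithm with parameters $v_k$, $\varepsilon/2$, $\delta/2$. Test its hypothesis on $\lceil C\varepsilon^{-1}\log(2^k/\delta)\rceil$ new examples of each kind, and stop if both empirical errors are at most $3\varepsilon/4$. By Chernoff's bound, with probability at least $1-\delta/2$ every accepted hypothesis is $\varepsilon$-good and no $\varepsilon/2$-good hypothesis is rejected.

For the first $k$ with $2^k\ge v\lambda(v)$ we have $v_k\le v$. So this stage, if reached, produces an $\varepsilon/2$-good hypothesis with probability at least $1-\delta/2$. Since $2^k\lesssim N_R(v)$, summing the costs up to this stage gives the bound. $\square$

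Theorem 2.11 also has a consequence for targets of bounded bit size. Let $R$ be the unit cube, and let $K\ne R$ be a polytope with vertices in $2^{-b}\mathbb Z^d$, $b\ge1$. Its volume is an integer multiple of $2^{-bd}/d!$, so $v(K)\ge2^{-bd}/d!$. Hence $O(b^{d-1}\varepsilon^{-(d+1)/2}\log(1/\delta))$ examples suffice, however many vertices $K$ has. The VC-dimension of this class grows exponentially with $b$.

In Theorem 2.12(a) one cannot always require the convex hypothesis to lie in $R$. To see this, remove from a disc a sequence of disjoint caps converging to a boundary point. In each cap, put back two distinct mirror-image triangles having the chord as base and their apex on the arc. Choosing one triangle in each of the first $m$ caps gives a convex target, and we let $D^+$ be uniform on the chosen apexes. A convex subset of the region contains at most one apex from each cap, and each example reveals the choice in at most one cap. For a random target, such a hypothesis therefore has $\mathbb E\,\varepsilon^+\ge(m-n)/(2m)$ after $n$ examples.

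Our constants depend on $d$, so the results do not address the growth with the dimension discussed in [13, Section 3]. We have also counted positive and negative examples together. It would be interesting to know, for a given convex region, how many negative examples are needed when only $O(1/\varepsilon)$ positive ones are available.
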